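\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Posterior Contraction for Transformation Based Models:\\ A Short Proof and a Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear latent variable models represent an observation as a random function of a uniform variable plus Gaussian noise. Plummer, Zhou, Bhattacharya, Dunson and Pati (2020) state that, under a rescaled Gaussian process prior, the posterior contracts at rate $n^{-\beta/(2\beta+1)}$, up to a logarithmic factor, when the true log-density is $\beta$-H\"older on $[0,1]$. We show that this statement holds if and only if $\beta\le1/2$. For larger $\beta$ the rate is $n^{-1/4}$, up to logarithmic factors, at every density satisfying the hypotheses. We give a short proof of the stated rate on its whole range of validity. The same proof gives that rate for every $\beta>0$, with the same priors and logarithmic factor, once the likelihood is conditioned on $[0,1]$. It uses no tests, no sieve for the Gaussian process and no iterated convolutions.
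\end{abstract}

\section{Introduction}

The non-linear latent variable model (NL-LVM) of \citet{KD} generates data by
\begin{equation}\label{eq:model}
Y_i=\mu(\eta_i)+\sigma Z_i,\qquad \eta_i\sim \mathrm U(0,1),\quad Z_i\sim \mathrm N(0,1),
\end{equation}
with all $\eta_i$ and $Z_i$ independent. A Gaussian process (GP) prior on the transfer function $\mu$ and an inverse-gamma prior on $\sigma$ turn it into a method of density estimation.

How fast does the posterior approach the true density $f_0$? \citet{PBD} considered twice differentiable densities. Adaptation to every smoothness level $\beta$ was asserted by \citet{ZPBD}, and it is the main contraction theorem, Theorem 3.2, of \citet{PZBDP}. These two papers share the only argument for it that we know of. They approximate $f_0$ by the iterated convolutions of \citet{KRV} and convert Hellinger bounds into bounds on two log-likelihood moments. They then build a sieve for $\mu$ from the reproducing kernel Hilbert space (RKHS) estimates of \citet{VZ}, and apply the testing theorem of \citet{GGV}.

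That theorem cannot be proved for all $\beta$ as stated. Its hypotheses force $f_0$ to jump at $0$ and $1$. A Gaussian mixture needs $\sigma\precsim\epsilon^2$ to fit a jump to Hellinger accuracy $\epsilon$, and such bandwidths have prior probability about $\exp(-c/\epsilon^2)$. Balancing $\epsilon^{-2}$ against $n\epsilon^2$ suggests the rate $n^{-1/4}$, which we confirm.

\medskip
\noindent\emph{Our contributions.}
We prove the stated theorem for $\beta\le1/2$ and disprove it for each $\beta>1/2$. We recover its conclusion for all $\beta$ by conditioning the model on the support of $f_0$. One argument gives both positive results, and three observations keep it short.
\begin{enumerate}
\item One fixed kernel deconvolves $f_0$ for every $\beta$. The resulting uniform approximation bounds the $\chi^2$-divergence, and hence the expected reciprocal of the posterior denominator.
\item A lower bound on $\sigma$ limits the likelihood whatever $\mu$ may be. The GP therefore enters only through a small ball probability, which we bound directly.
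\item H\"older's inequality then bounds the posterior, without a general contraction theorem.
\end{enumerate}
Beyond elementary analysis we use \v Sid\'ak's inequality and two standard facts about the RKHS, all stated in Appendix \ref{app:aux}.

Several devices are borrowed. Splitting the likelihood into two square roots is due to \citet{WH}. \citet{BW} use a lower bound on $\sigma$ to control the maximal likelihood and prove consistency under arbitrary mixing priors; our second observation is a quantitative relative of theirs. Denominator bounds from divergences of $\chi^2$ type appear in \citet{SW}, and lower bounds on rates from small prior mass in \citet{Cas}. Our kernel is a deconvoluting kernel in the sense of \citet{SC}. For related mixture approximations, see \citet{Scr}, who uses band-limited kernels, and \citet{JZ}, who place components just outside the domain.

The model and its approximation properties are in \S\ref{sec:model}, and the theorem with an outline of its proof is in \S\ref{sec:post}. The appendices contain the complete proofs. We do not address the prior support and variational results of \citet{PZBDP}.

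\subsection{Notation}
The Hellinger distance is given by $h^2(f,g)=\int_\R(\sqrt f-\sqrt g)^2$. For a kernel $K$ put $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$. The standard normal density is $\phi$, and $Z\sim\mathrm N(0,1)$ and $\eta\sim\mathrm U(0,1)$ are independent. The space $C^\beta$ consists of functions with bounded derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$, the last being H\"older of order $\beta-k$. Positive constants $c,C$, and those implicit in $\precsim$ and $O(\cdot)$, may depend on $f_0$, $\beta$ and the priors, but not on $n$, $\mu$ or $\sigma$.

\section{The transformation-based model}\label{sec:model}

\subsection{The NL-LVM and its conditioned version}
For $\mu\in C[0,1]$ and $\sigma>0$, the density of $Y_i$ in \eqref{eq:model} and its conditional density given $Y_i\in[0,1]$ are
\[
f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(x))\,dx,
\qquad
\bar f_{\mu,\sigma}=\frac{f_{\mu,\sigma}\,1_{[0,1]}}{\int_0^1f_{\mu,\sigma}}.
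\]

\subsection{Assumption on the true density}
The observations are independent with density $f_0$.

\medskip
\noindent\textbf{Assumption F.} The density $f_0$ vanishes outside $[0,1]$, and $\log f_0\in C^\beta[0,1]$.
\medskip

This is implied by Assumptions F1 and F2 of \citet{PZBDP}; we do not need their monotonicity condition. Under their assumptions, as under ours, $\log f_0$ is bounded, so $c\le f_0\le C$ on $[0,1]$. The uniform density satisfies all these assumptions for every $\beta$.

\subsection{Approximation properties}
The first result gives a whole ball of transfer functions that fit $f_0$ well.

\begin{proposition}\label{prop:approx}
Under Assumption \textbf{F}, for small $\sigma$ there are functions $\psi_\sigma$, supported in $[-1,2]$ and uniformly bounded in $C^{\beta+1}(\R)$, such that $\sup_{[0,1]}|\mu-\psi_\sigma|\le\sigma^{\beta+1}$ implies
\begin{equation}\label{eq:chi}
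\int_0^1\frac{f_0^2}{\bar f_{\mu,\sigma}}\le1+C\sigma^{2\beta},
\qquad
\int_0^1\frac{f_0^2}{f_{\mu,\sigma}}\le1+C\sigma^{2\beta}+C\sigma\sqrt{\log(1/\sigma)}.
\end{equation}
\end{proposition}

The last term accounts for the mass that $f_{\mu,\sigma}$ puts outside $[0,1]$. Apart from the logarithm, no choice of $\mu$ removes it.

\begin{proposition}\label{prop:jump}
Under Assumption \textbf{F}, $h^2(f_{\mu,\sigma},f_0)\ge c\min(\sigma,1/2)$ for all $\mu$ and $\sigma$.
\end{proposition}

The proofs are in \S\ref{app:approx} and \S\ref{app:jump}.

\begin{remark}
Proposition 2.1 of \citet{PZBDP} claims a uniform error $O(\sigma^\beta)$, which fails at the endpoints. For uniform $f_0$ and $\beta\le2$ their approximant is $\phi_\sigma*f_0$, whose value at $0$ tends to $1/2$. Their proof extends $f_0$ beyond $[0,1]$, after which it no longer integrates to one. Conditioning makes such an extension legitimate, because the normalizing constant cancels.
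\end{remark}

\section{Posterior inference}\label{sec:post}

\subsection{Prior distributions}
Let $\Pi=\Pi_\mu\otimes\Pi_\sigma$ be as follows.

\medskip
\noindent\textbf{Assumption P1.} We have $\mu(x)=W(Ax)$, where $W$ is a continuous centered stationary GP. Its spectral density $s$ is bounded away from zero near the origin, and $\int e^{\kappa|\xi|}s(\xi)\,d\xi<\infty$ for some $\kappa>0$. The scale $A>0$ is independent of $W$, and its density is at least $C_1a^p\exp(-D_1a\log^qa)$ for large $a$, where $C_1,D_1>0$ and $p,q\ge0$.

\medskip
\noindent\textbf{Assumption P2.} The variable $1/\sigma$ is gamma distributed with shape $a_\sigma$ and rate $b_\sigma$.
\medskip

\citet{PZBDP} leave the covariance implicit and rely on \citet{VZ}. Assumption \textbf{P1} covers the processes in Theorem 3.1 of the latter paper, including the squared exponential process used by \citet{ZPBD}. No upper bound on the density of $A$ is needed.

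\subsection{Contraction rates}
Write $\Pi_n$ and $\bar\Pi_n$ for the posteriors formed from $\Pi$ and the likelihoods $\prod_if_{\mu,\sigma}(Y_i)$ and $\prod_i\bar f_{\mu,\sigma}(Y_i)$. Put
\[
q_*=2\vee q,\qquad t=\frac{\beta q_*}{2\beta+1}+1,\qquad \epsilon_n=n^{-\beta/(2\beta+1)}(\log n)^t.
\]
Theorem 3.2 of \citet{PZBDP} asserts that, for every $\beta>0$, $\E\,\Pi_n\{h(f_{\mu,\sigma},f_0)>M\epsilon_n\}\to0$ when $M$ is large.

\begin{theorem}\label{thm:main}
Under Assumptions \textbf{F}, \textbf{P1} and \textbf{P2}, the following hold for sufficiently large $M$.
\begin{enumerate}
\item[(a)] If $\beta\le1/2$, then $\E\,\Pi_n\{h(f_{\mu,\sigma},f_0)>M\epsilon_n\}=O(n^{-2})$.
\item[(b)] If $\beta>1/2$, then for some $c>0$,
\[
\E\,\Pi_n\Big\{c\,n^{-1/4}(\log n)^{-(q_*+1)/4}\le h(f_{\mu,\sigma},f_0)\le Mn^{-1/4}(\log n)^{q_*/4+1}\Big\}=1-O(n^{-2}).
\]
In particular, $\E\,\Pi_n\{h(f_{\mu,\sigma},f_0)>M'\epsilon_n\}\to1$ for every $M'$.
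\item[(c)] For every $\beta>0$, $\E\,\bar\Pi_n\{h(\bar f_{\mu,\sigma},f_0)>M\epsilon_n\}=O(n^{-2})$.
\end{enumerate}
\end{theorem}

By the Borel--Cantelli lemma, these posterior probabilities also converge almost surely.

Here is an outline of the proof, which is in \S\ref{app:main}. Let $D$ be the likelihood ratio integrated over the prior, and let $N=n\epsilon_n^2/(\log n)^{3/2}$. Proposition \ref{prop:approx} and a small ball bound give $\E D^{-1}\le e^{CN}$. The inverse-gamma tail then confines the posterior to $\sigma\ge c/N$. On that set the likelihood ratio is dominated, with high probability, by one random variable of mean at most $e^{Cn\epsilon_n^2}$. The square root of the likelihood ratio has mean at most $e^{-nh^2/2}$, so H\"older's inequality yields (a) and (c). The same lower bound on $\sigma$, inserted in Proposition \ref{prop:jump}, yields (b).

\section{Conclusion}
Contraction in the NL-LVM follows from a small ball bound for the transfer function and the prior tail of the bandwidth. That tail also limits how sharply the model can reproduce a jump. For densities with a H\"older logarithm on $[0,1]$, the original model consequently adapts only up to smoothness $1/2$. Conditioning on the support, which must then be known, restores adaptation to all smoothness levels.

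\appendix

\section{Proofs of the main results}

\subsection{Conventions}
Let $\hat v(\xi)=\int e^{-i\xi x}v(x)\,dx$. Fix a smooth even real function $\chi$ that equals $1$ near $0$ and is supported in a compact interval on which $s$ is bounded away from zero. Define real Schwartz functions $L$ and $K$ by
\[
\hat L=\chi,\qquad \hat K(\xi)=\chi(\xi)e^{\xi^2/2}.
\]
Then $\phi*K=L$ and $\int K=\int L=1$. All moments of $L$ of positive order vanish, so Taylor's formula gives, for every $\alpha>0$,
\begin{equation}\label{eq:kernel}
\|L_\sigma*v-v\|_\infty\le C_\alpha\,\sigma^\alpha\|v\|_{C^\alpha(\R)}.
\end{equation}
Throughout, $n$ is sufficiently large.

\subsection{Proof of Proposition \ref{prop:approx}}\label{app:approx}

\emph{The center of the ball.}
Extend $\log f_0$ to a function in $C^\beta(\R)$, using its Taylor polynomials at the endpoints and a smooth cutoff. Let $w$ be the exponential of this extension, and put $w_\sigma=K_\sigma*w$. Then $\|w_\sigma\|_{C^\beta}\le\|K\|_1\|w\|_{C^\beta}$. Since $w$ is bounded and uniformly continuous, $w_\sigma\to w$ uniformly, so $c\le w_\sigma\le C$ for small $\sigma$. Set
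\[
r=\sigma\sqrt{2\beta\log(1/\sigma)},\qquad J=[-r,1+r],\qquad z=\int_Jw_\sigma,\qquad G(y)=\frac1z\int_{-r}^yw_\sigma .
\]
We have $c\le z\le C$, and $G$ is an increasing bijection of $\R$ mapping $J$ onto $[0,1]$. Let $\psi_\sigma$ be $G^{-1}$ times a fixed smooth cutoff that equals $1$ on $[0,1]$ and is supported in $[-1,2]$.

For integers $0\le j<\beta$ we have $(G^{-1})^{(j+1)}=v_j\circ G^{-1}$, where $v_0=z/w_\sigma$ and $v_j=v_0v_{j-1}'$. Uniformly in $\sigma$, the function $v_j$ is bounded in $C^{\beta-j}$, the map $G^{-1}$ is Lipschitz, and $G^{-1}(0)=-r$ is bounded. Hence $\psi_\sigma$ is bounded in $C^{\beta+1}(\R)$.

The variable $\psi_\sigma(\eta)$ has the bounded density $w_\sigma1_J/z$. Since $\PP(\sigma|Z|>r)\le2\sigma^\beta$ and $\phi_\sigma*w_\sigma=L_\sigma*w$, \eqref{eq:kernel} gives, uniformly on $[0,1]$,
\[
zf_{\psi_\sigma,\sigma}=\phi_\sigma*(w_\sigma1_J)=L_\sigma*w+O(\sigma^\beta)=f_0+O(\sigma^\beta).
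\]

\emph{The rest of the ball.}
Suppose $|\mu-\psi_\sigma|\le\delta=\sigma^{\beta+1}$ on $[0,1]$, and let $H_\mu$ be the distribution function of $\mu(\eta)$. Then $H_{\psi_\sigma}(y-\delta)\le H_\mu(y)\le H_{\psi_\sigma}(y+\delta)$, so $\|H_\mu-H_{\psi_\sigma}\|_\infty\precsim\delta$. As $f_{\mu,\sigma}=\phi_\sigma'*H_\mu$ and $\|\phi_\sigma'\|_1\le1/\sigma$, we again have $zf_{\mu,\sigma}=f_0+O(\sigma^\beta)$ on $[0,1]$. Dividing this relation by its integral gives $\bar f_{\mu,\sigma}=f_0+O(\sigma^\beta)$. Since $f_0\ge c$ there,
\[
\int_0^1\frac{f_0^2}{\bar f_{\mu,\sigma}}=1+\int_0^1\frac{(f_0-\bar f_{\mu,\sigma})^2}{\bar f_{\mu,\sigma}}\le1+C\sigma^{2\beta}.
\]
Finally, $\mu(\eta)+\sigma Z\notin[0,1]$ forces $\psi_\sigma(\eta)$ to lie within $r+\delta+\sigma|Z|$ of an endpoint of $J$. This has probability $O(r)$. Thus $\int_0^1f_{\mu,\sigma}\ge1-Cr$, and the second bound in \eqref{eq:chi} follows from the first. \qed

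\subsection{Proof of Proposition \ref{prop:jump}}\label{app:jump}
Let $\ell=\min(\sigma,1/2)$ and $m_j=\ell^{-1}\int_{j\ell}^{(j+1)\ell}f_{\mu,\sigma}$. The identity
\[
\phi_\sigma(u)^2=e^{\ell^2/\sigma^2}\phi_\sigma(u-\ell)\,\phi_\sigma(u+\ell),
\]
with $u=y-\mu(x)$, and the Cauchy--Schwarz inequality over $(x,y)\in[0,1]\times[0,\ell]$ give $m_0^2\le e\,m_{-1}m_1$. Put $d=h(f_{\mu,\sigma},f_0)/\sqrt\ell$. We have $f_0=0$ on $[-\ell,0)$ and $c\le f_0\le C$ on $[0,2\ell]$. The triangle inequality in $L_2$ of each of the three intervals gives
\[
\sqrt{m_{-1}}\le d,\qquad \sqrt{m_0}\ge\sqrt c-d,\qquad \sqrt{m_1}\le\sqrt C+d.
\]
Therefore $\sqrt c-d\le e^{1/4}\{d(\sqrt C+d)\}^{1/2}$, which bounds $d$ away from zero. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Steps 1--3 prove (a) and (c) together. For $\theta=(\mu,\sigma)$, let $f_\theta$ denote $f_{\mu,\sigma}$ in case (a) and $\bar f_{\mu,\sigma}$ in case (c), and write $\Pi_n$ for the corresponding posterior. Thus $\Pi_n(T)=D^{-1}\int_TR_\theta\,d\Pi$, where
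\[
R_\theta=\prod_{i=1}^n\frac{f_\theta(Y_i)}{f_0(Y_i)},\qquad D=\int R_\theta\,d\Pi .
\]
Put $\tau=\{(\log n)^{q_*}/n\}^{1/(2\beta+1)}$ and $N=n\tau^{2\beta}\sqrt{\log n}$. Then
\[
\tau^{-1}(\log n)^{q_*}=n\tau^{2\beta}\le N,\qquad N(\log n)^{3/2}=n\epsilon_n^2 .
\]

\emph{Step 1: the denominator.}
Let $B=\{\theta:\int_0^1f_0^2/f_\theta\le1+CN/n\}$, with $C$ large. For each $\sigma\in[\tau,2\tau]$, the section of $B$ at $\sigma$ contains the ball of Proposition \ref{prop:approx}. In case (a) this uses $\sigma\le\sigma^{2\beta}$, and it is the only place where $\beta\le1/2$ is needed. The gamma density gives $\Pi_\sigma[\tau,2\tau]\ge e^{-C/\tau}$, so Lemma \ref{lem:ball} and Fubini's theorem give $\Pi(B)\ge e^{-CN}$.

On $B$ we have $\E R_\theta^{-1}=(\int_0^1f_0^2/f_\theta)^n\le e^{CN}$. By Cauchy--Schwarz, $\Pi(B)^2\le D\int_BR_\theta^{-1}d\Pi$. Hence, for some constant $C_0$,
\begin{equation}\label{eq:den}
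\E D^{-1}\le e^{C_0N}.
\end{equation}

\emph{Step 2: small bandwidths.}
Let $S=2(C_0+2)N/b_\sigma$ and $T_0=\{\sigma<1/S\}$. Markov's inequality for $e^{b_\sigma/(2\sigma)}$ gives $\Pi(T_0)\le2^{a_\sigma}e^{-(C_0+2)N}$. Using Cauchy--Schwarz and $\E R_\theta\le1$,
\begin{equation}\label{eq:sigma}
\E\,\Pi_n(T_0)\le\E\big[\Pi_n(T_0)^{1/2}\big]\le\{\Pi(T_0)\,\E D^{-1}\}^{1/2}\precsim e^{-N}.
\end{equation}

\emph{Step 3: the remaining parameters.}
Let $T=\{\sigma\ge1/S,\ h(f_\theta,f_0)>M\epsilon_n\}$. The event $\Omega_n$ that all $Y_i$ lie in $[n^{-3},1-n^{-3}]$ has probability $1-O(n^{-2})$. With the functions $u_1,\dots,u_m$ of Lemma \ref{lem:env}, define
\[
V=\sum_{l=1}^m\prod_{i=1}^n\frac{u_l(Y_i)}{f_0(Y_i)},\qquad X=\int_TR_\theta^{1/2}\,d\Pi .
\]
That lemma and the identity $\E R_\theta^{1/2}=\{1-h^2(f_\theta,f_0)/2\}^n$ give
\[
\E V\le m(1+1/n)^n\le e^{Cn\epsilon_n^2},\qquad \E X\le e^{-M^2n\epsilon_n^2/2}.
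\]
On $\Omega_n$ we have $R_\theta\le V$ throughout $T$, so $\Pi_n(T)\le D^{-1}V^{1/2}X$. A probability is at most its $2/5$ power. By H\"older's inequality and \eqref{eq:den},
\[
\E\{\Pi_n(T)1_{\Omega_n}\}\le(\E D^{-1})^{2/5}(\E V)^{1/5}(\E X)^{2/5}\le e^{-(M^2-C)n\epsilon_n^2/5}.
\]
Together with \eqref{eq:sigma}, this proves (a) and (c).

\emph{Step 4: proof of (b).}
If $\beta>1/2$, Assumption \textbf{F} also holds with exponent $1/2$. Part (a) for that exponent is the upper bound. For the same exponent, $S$ is a constant multiple of $n^{1/2}(\log n)^{(q_*+1)/2}$. Outside $T_0$, Proposition \ref{prop:jump} gives $h(f_{\mu,\sigma},f_0)\ge cS^{-1/2}$, so \eqref{eq:sigma} proves the lower bound. The last assertion follows because $\beta/(2\beta+1)>1/4$. \qed

\section{Auxiliary lemmas}\label{app:aux}

We use three standard facts. In the last two, $U$ is a centered Gaussian element of $C[0,1]$ with RKHS $\mathbb H$.
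\begin{enumerate}
\item[(G1)] For countably many centered jointly Gaussian variables $Z_k$ and numbers $b_k>0$, we have $\PP(|Z_k|\le b_k\text{ for all }k)\ge\prod_k\PP(|Z_k|\le b_k)$ \citep{Sid}.
\item[(G2)] For $v\in\mathbb H$ and $\delta>0$, $\PP(\|U-v\|_\infty\le\delta)\ge e^{-\|v\|_{\mathbb H}^2/2}\,\PP(\|U\|_\infty\le\delta)$. This follows from the Cameron--Martin formula and symmetry; see \citet{KLL}.
\item[(G3)] If $U$ is stationary with spectral density $s_U$, a real function $v(x)=\int e^{i\xi x}k(\xi)\,d\xi$ lies in $\mathbb H$ with $\|v\|_{\mathbb H}^2\le\int|k|^2/s_U$ whenever this integral is finite \citep[Lemma 4.1]{VZ}.
\end{enumerate}

The first lemma is the small ball estimate of \citet{VZ}, made uniform in the center. The shift is treated as in their Lemma 4.3. For the centered ball we replace their entropy argument by the familiar method of applying (G1) to a series expansion.

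\begin{lemma}\label{lem:ball}
Assume \textbf{P1}. Uniformly over $\psi$ supported in $[-1,2]$ and lying in a fixed bounded subset of $C^{\beta+1}(\R)$, for small $\sigma$,
\[
\Pi_\mu\Big\{\sup_{[0,1]}|\mu-\psi|\le\sigma^{\beta+1}\Big\}\ge\exp\{-C\sigma^{-1}\log^{q_*}(1/\sigma)\}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\sigma^{\beta+1}$. By \eqref{eq:kernel} there is a constant $\Lambda$ such that $v=L_{1/a}*\psi$ is within $\delta/2$ of $\psi$ for all $a\in[\Lambda/\sigma,2\Lambda/\sigma]$. The scale $A$ falls in this interval with probability at least $\exp\{-C\sigma^{-1}\log^q(1/\sigma)\}$. Fix such an $a$. The process $W(a\,\cdot)$ has spectral density $s(\xi/a)/a$, so (G3) gives
\[
\|v\|_{\mathbb H}^2\precsim a\int\frac{\chi(\xi/a)^2}{s(\xi/a)}\,|\hat\psi(\xi)|^2\,d\xi\precsim a\|\psi\|_2^2\precsim a .
\]
By (G2), it remains to prove that $\PP(\sup_{[0,a]}|W|\le\delta/2)\ge\exp\{-Ca\log^2(1/\delta)\}$.

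Put $\rho=\kappa/8$ and $Z_{kj}=\rho^jW^{(j)}(k\rho)/j!$, with derivatives taken in mean square. Since
\[
\int\xi^{2j}s(\xi)\,d\xi\precsim(2j)!\,\kappa^{-2j}\le(j!)^2(2/\kappa)^{2j},
\]
the standard deviation of $Z_{kj}$ is at most $C4^{-j}$. Expanding the exponential in the spectral representation gives $W(k\rho+\rho u)=\sum_jZ_{kj}u^j$ in mean square for $u\in[0,1]$. Almost surely $\sum_j|Z_{kj}|<\infty$, so both sides are continuous and agree for all such $u$.

It therefore suffices that $|Z_{kj}|\le\delta2^{-j-2}$ for all $0\le k\le a/\rho$ and $j\ge0$. By (G1), this has probability at least
\[
\Big\{\prod_{j\ge0}\PP(|Z|\le c\,\delta\,2^j)\Big\}^{a/\rho+1}.
\]
The $O(\log(1/\delta))$ factors with $c\delta2^j\le1$ are each at least a constant times $\delta$. The others have product at least $\prod_{j\ge0}\PP(|Z|\le2^j)>0$. This gives the required bound.
\end{proof}

The second lemma counts analytic functions by their rounded Taylor coefficients, as in \citet{KT}. It places no restriction on $\mu$ and no upper bound on $\sigma$.

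\begin{lemma}\label{lem:env}
Let $n$ be large, $(\log n)^{3/2}\le S\le n$ and $I_n=[n^{-3},1-n^{-3}]$. There are $m\le\exp\{CS(\log n)^{3/2}\}$ nonnegative functions $u_l$ with $\int_0^1u_l\le1+1/n$ such that, for every $\mu$ and every $\sigma\ge1/S$, some $l$ satisfies $f_{\mu,\sigma}\le\bar f_{\mu,\sigma}\le u_l$ on $I_n$.
\end{lemma}

\begin{proof}
The function $f=f_{\mu,\sigma}/\int_0^1f_{\mu,\sigma}$ is entire. It satisfies $|f(x+iy)|\le e^{S^2y^2/2}f(x)$, because each translate of $\phi_\sigma$ does. For $x\in I_n$ let
\[
\rho=\rho(x)=\min\{x,\,1-x,\,\sqrt{\log n}/S\}\ge n^{-3}.
\]
Since $\int_0^1f=1$, the area integral of $|f|$ over the disc of radius $\rho$ about $x$ is at most $2\rho\sqrt n$. The real coefficients in $f(x+\rho\zeta)=\sum_jc_j(x)\zeta^j$ therefore satisfy
\[
|c_j(x)|=\frac{j+1}{\pi}\Big|\int_{|\zeta|<1}f(x+\rho\zeta)\,\bar\zeta^{\,j}\,d^2\zeta\Big|\le\frac{2(j+1)\sqrt n}{\pi\rho}\le(j+1)n^4 .
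\]

Start at $n^{-3}$, step from $x$ to $x+\rho(x)/2$ as long as $x\le1/2$, and reflect these points about $1/2$. The steps grow geometrically until they reach $\sqrt{\log n}/(2S)$. This gives $O(\log n+S/\sqrt{\log n})$ centers $x$ whose intervals $[x-\rho(x)/2,\,x+\rho(x)/2]$ cover $I_n$.

Let $k=\lceil10\log n\rceil$. Call two functions $f$ equivalent if their integers $\lfloor4n\,c_j(x)\rfloor$ agree for all $j<k$ and all centers $x$. Equivalent functions differ on $I_n$ by at most
\[
\frac1{4n}\sum_{j<k}2^{-j}+2n^4\sum_{j\ge k}(j+1)2^{-j}\le\frac1n .
\]
Each integer takes at most $8kn^5+1$ values, so the number $m$ of classes satisfies
\[
\log m\precsim(\log n+S/\sqrt{\log n})(\log n)^2\precsim S(\log n)^{3/2}.
\]
Choose one representative from each class and add $1/n$ to it.
\end{proof}

\end{document}
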